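\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\PPADNP}{\mathsf{PPAD}^{\mathsf{NP}}}
\newcommand{\FPNP}{\mathsf{FP}^{\mathsf{NP}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1 (#2).}}

\title[The cost of second-order risk aversion]{The Cost of Second-Order Risk Aversion: Complexity Thresholds for Multi-Population Mean-Field Games}
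\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Mean field games, risk aversion, total search problems, hardness of approximation.}

\begin{abstract}
In a risk-averse multi-population mean-field game, each population maximizes its worst-case reward over the dynamically feasible flows of the other populations that stay within total-variation distance $\eps$ of the nominal flows. We study how hard it is to make every population's exploitability at most $\delta$ when rewards are polynomial in the distributions. The problem always lies in $\PPADNP$, the class of Nash equilibrium computation relativized to an $\NP$ oracle, and it can be complete for this class.

For one-step games with many populations and normalized quadratic rewards that depend only on the other populations' distributions, a nominal equilibrium suffices when $\delta\ge 2\eps$, and the problem is in $\PPAD$ when $\delta>2\eps^2$. It is $\PPADNP$-complete when $\delta\le c_0\eps^2(1-\eps)$, for an absolute constant $c_0$, even if the nominal game is easy. For one-step games with many populations and concave quadratic rewards of unit curvature we find the leading constant: linearization reaches every $\delta>\eps^2$ within $\PPAD$, while $\delta=(1-\gamma)\eps^2$ is $\NP$-hard for every $\gamma\in(0,1)$ once $\eps$ is small. Finally, for two populations, an unrestricted horizon and a polynomial local congestion cost with positive derivative, we prove a dichotomy at every rational radius in $(0,1)$. The problem is in $\PPAD$ if the cost is concave, and it is $\PPADNP$-complete at inverse-polynomial accuracy otherwise.
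\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean-field games replace a large set of interacting agents by representative agents and their distributions \cite{HMC06,LL07}. When several populations interact, each has to rely on a forecast of the others. Jeloka, Ganguly and Tsiotras \cite{JGT26} proposed to protect each population against all dynamically feasible flows within distance $\eps$ of that forecast. They call the resulting solution a \emph{risk-averse multi-population mean-field equilibrium} (RA-MP-MFE), and they prove that it exists for all Lipschitz rewards.

Their algorithmic guarantees are narrower than their existence theorem. For $0<\eps<1$ they need strong entropy regularization and rewards that are affine in the other populations, and they leave scalable computation as an open direction. For finite games, Lanzetti et al.\ \cite{LFB25} show that strategic robustness keeps equilibrium computation in $\PPAD$, so it costs no more than Nash equilibrium. One might hope that the same is true for mean-field games. We show that it is true to first order in $\eps$ and, unless $\NP=\coNP$, false at second order.

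\head{A motivating example.} Two fleets share a road network, and the delay that one fleet suffers on a road is quadratic in the other fleet's load. A cautious fleet asks how badly it can be hurt if a fraction $\eps$ of the other fleet is misplaced. To first order, each rerouted vehicle does its own damage, and the worst case is a linear program. At second order, rerouted vehicles do more damage when they meet, so the worst case is a combinatorial coordination problem. The data of that problem depend on the equilibrium being sought. Hard optimization is thus nested inside a fixed-point problem, and we show that this nesting can be as hard as it looks.

\head{Contributions.} Let $\delta$ bound the exploitability of each population. All rewards are explicitly given polynomials.

\begin{enumerate}[label=(Cont-\alph*),leftmargin=*]
\item Computing an approximate RA-MP-MFE is in $\PPADNP$. It is in $\PPAD$ if rewards are convex in the other populations, or if an error of the size of the Taylor remainder is tolerated (Theorem~\ref{thm:upper}).

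\item For normalized quadratic one-step games with many populations, the scales $\eps$ and $\eps^2$ separate three regimes as $\eps\to0$. Above the first, the nominal game suffices. Between them the problem is $\PPAD$-complete. Below the second it is $\PPADNP$-complete. The hard games have five states and an easy nominal equilibrium, and the accuracy does not shrink with their size (Theorem~\ref{thm:scales}).

\item For concave quadratic one-step games of unit curvature with many populations, the threshold at which $\PPAD$ membership gives way to $\NP$-hardness is $(1-o(1))\eps^2$ as $\eps\to0$. Unless $\NP=\coNP$, a Nash solver cannot improve on plain linearization by any constant factor (Theorem~\ref{thm:exact}).

\item With two populations and a polynomial local congestion cost with positive derivative, every cost that is not concave makes the problem $\PPADNP$-complete, at every rational radius in $(0,1)$. Here the horizon is part of the input and the accuracy is inverse polynomial. Concave costs stay in $\PPAD$ (Theorem~\ref{thm:dichotomy}).
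\end{enumerate}

The main body contains the statements. The proofs are in Appendices~\ref{app:upper}--\ref{app:dichotomy}, and Appendix~\ref{app:road} is a short guide to them.

\head{Related Work.} Nash equilibria are $\PPAD$-complete \cite{Pap94,DGP09,CDT09}, and so are finite-horizon mean-field equilibria \cite{YGH24}. Approximate robust equilibria are known to be in $\PPAD$ for finite games with optimal-transport ambiguity \cite{LFB25} and with several coherent risk measures \cite{GS26}. Mazumdar, Panaganti and Shi \cite{MPS25} obtain tractability by combining risk aversion with bounded rationality. In these robust models the inner worst case is a convex problem, and Theorem~\ref{thm:upper}(b) is the analogue of the membership results.

It is well known that nonconvex worst-case values can be $\NP$-hard; see \cite{BCI10} for threat values in three-player games. Equilibrium values of zero-sum team games are complete for classes at the second level of the polynomial hierarchy \cite{CZC26}, and total search problems at that level are studied in \cite{KKMP21}. Hardness of the inner problem alone would leave open whether an optimization oracle suffices to find an equilibrium. Completeness for $\PPADNP$ addresses that question.

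Our proofs adapt the \textsc{Pure-Circuit} construction of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM22}. They also use the Brouwer maps of \cite{HPV89,Rub18}, assignment testers \cite{BGH06,Din07}, the collision form of Label Cover \cite{DS14}, and the pruning argument for membership-comparable sets \cite{BKS95,Ogi95}.

\section{Preliminaries: Risk-Averse MP-MFGs}

\head{Notation.} We write $[N]=\{1,\dots,N\}$, $\mathcal P(\X)$ for the distributions on a finite set $\X$, and $\dtv(\mu,\nu)=\frac12\|\mu-\nu\|_1$. For tuples of distributions, $d(\mu,\nu)$ is the largest total-variation distance between corresponding entries. Every coordinate of $\mu-\nu$ is at most $d(\mu,\nu)$ in absolute value. The \emph{coefficient norm} of a polynomial is the sum of the absolute values of its coefficients.

\head{Setting.} We use the model of \cite{JGT26}, with rational data.
\begin{enumerate}[label=(D-\alph*),leftmargin=*]
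\item There are $M$ populations, a finite state space $\X$, a finite action space $\U$, and times $0,\dots,T$.
\item Population $j$ has an initial law $\mu_0^j$ and kernels $f_t^j(\cdot\mid x,u)$, given as tables. The kernels do not depend on the mean field.
\item The reward $r_t^j(x,\mu_t^j,\mu_t^{-j})$ is a polynomial in the coordinates of the distributions. It is listed monomial by monomial, with degrees in unary.
\end{enumerate}
A Markov policy of population $j$ induces a flow $(\mu_t^j)_{t=0}^T$. The set $\F^j$ of these flows is a linear image of the polytope of state--action occupation measures. Rational policies and rational occupation measures can be converted into each other in polynomial time.

\head{Objective.} For a profile of flows $\mu$ and a radius $\eps\in[0,1]$, the ambiguity set of population $j$ is
\[
\W_j(\mu,\eps)=\Bigl\{\nu\in\prod_{k\ne j}\F^k \;:\; d(\nu,\mu^{-j})\le\eps\Bigr\}.
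\]
The risk-averse payoff of a candidate flow $\xi\in\F^j$ is
\[
\Phi_j(\xi;\mu)=\min_{\nu\in\W_j(\mu,\eps)}\ \sum_{t=0}^T\sum_{x\in\X}\xi_t(x)\,r_t^j(x,\mu_t^j,\nu_t).
\]
We refer to the minimizing $\nu$ as the choice of the \emph{adversary}. The \emph{nominal game} has the same dynamics and rewards, and radius $0$.

\begin{definition}[Approximate RA-MP-MFE]
A policy profile with flows $\mu$ is a \emph{$\delta$-equilibrium} if $\Phi_j(\xi;\mu)\le\Phi_j(\mu^j;\mu)+\delta$ for all $j\in[M]$ and all $\xi\in\F^j$.
\end{definition}

In \cite{JGT26} the exploitabilities of the populations are summed. Our lower bounds hold a fortiori for that sum, and our upper bounds hold for it after multiplication by $M$.

\head{Complexity classes.} An instance of \textsc{End-of-Line} consists of circuits $S,P$ on $n$-bit strings with $P(0^n)=0^n\ne S(0^n)$. A solution is a string $x$ with $P(S(x))\ne x$ or $S(P(x))\neq x\ne0^n$. The class $\PPAD$ consists of the search problems that reduce to \textsc{End-of-Line} in polynomial time. In $\PPADNP$, the circuits and the reduction may also query a \textsc{Sat} oracle. With $\FPNP$ denoting polynomial time with such an oracle,
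\[
\PPAD\subseteq\FPNP\subseteq\PPADNP .
\]
The second inclusion is the relativization of $\mathsf{FP}\subseteq\PPAD$. All our completeness results use polynomial-time many-one reductions that make no oracle calls.

\section{Upper Bounds and Linearization}

The \emph{linearized reward} and its remainder are
\begin{align*}
\tilde r_t^j(x,\mu_t,\nu_t)&=r_t^j(x,\mu_t)+\bigl\langle\nabla_{\mu^{-j}}r_t^j(x,\mu_t),\,\nu_t-\mu_t^{-j}\bigr\rangle,\\
\Rem_t^j(x,\mu_t,\nu_t)&=\tilde r_t^j(x,\mu_t,\nu_t)-r_t^j(x,\mu_t^j,\nu_t).
\end{align*}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\eps\in[0,1]$ and $\delta>0$ be rationals given in binary.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Finding a $\delta$-equilibrium is in $\PPADNP$.
\item It is in $\PPAD$ for games in which every $r_t^j(x,\mu_t^j,\cdot)$ is convex on $\mathcal P(\X)^{M-1}$.
\item It is in $\PPAD$ for games in which
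\[
-\kappa_1\,d(\nu_t,\mu_t^{-j})^2\le\Rem_t^j(x,\mu_t,\nu_t)\le\kappa_2\,d(\nu_t,\mu_t^{-j})^2
\]
always holds, with given rationals $\kappa_1,\kappa_2\ge0$, provided that $\delta>(\kappa_1+\kappa_2)T\eps^2$.
\end{enumerate}
\end{theorem}

The method behind (c) is to solve the risk-averse game with the rewards $\tilde r$. The next section shows how little room there is to improve on it.

\section{Accuracy Thresholds}

Call a game \emph{normalized quadratic} if $T=1$ and every $r_t^j(x,\cdot)$ has degree at most two, has coefficient norm at most one, and does not depend on $\mu_t^j$. The number of populations is part of the input.

\begin{theorem}[The scales $\eps$ and $\eps^2$]\label{thm:scales}
There is an absolute constant $c_0>0$ such that the following hold for normalized quadratic games, for all fixed rationals $\eps\in(0,1)$ and $\delta>0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
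\item Every $\delta$-equilibrium of the nominal game is a $(\delta+2\eps)$-equilibrium.
\item Finding a $\delta$-equilibrium is in $\PPAD$ if $\delta>2\eps^2$, and in $\FPNP$ if $\delta>2(1-\eps)$. In particular, it is in $\FPNP$ if $\delta>8\eps^2(1-\eps)$.
\item It is $\PPAD$-hard if $\delta\le c_0\eps(1-\eps)$.
\item It is $\PPADNP$-complete if $\delta\le c_0\eps^2(1-\eps)$.
\end{enumerate}
Parts \textup{(c)} and \textup{(d)} hold already for games with five states and four actions whose nominal game can be solved exactly in polynomial time.
\end{theorem}

Unless $\PPADNP=\FPNP$, parts (b) and (d) locate the onset of $\PPADNP$-hardness up to an absolute constant, uniformly in the radius. If we normalize by curvature instead, we can also find the leading constant at which the problem becomes $\NP$-hard. Say that a game has \emph{unit curvature} if $T=1$, the rewards have degree at most two, and
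\[
0\le\Rem_t^j(x,\mu_t,\nu_t)\le d(\nu_t,\mu_t^{-j})^2
\]
for all distributions. The lower inequality says that rewards are concave in the other populations, as they are under convex congestion costs.

\begin{theorem}[Linearization is asymptotically optimal]\label{thm:exact}
Consider games of unit curvature, with $M$ part of the input.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Finding a $\delta$-equilibrium is in $\PPAD$ whenever $\delta>\eps^2$.
\item For every rational $\gamma\in(0,1)$ there is $\eps_0>0$ such that, for each rational $\eps\in(0,\eps_0]$, finding a $(1-\gamma)\eps^2$-equilibrium is $\NP$-hard under polynomial-time Turing reductions. The numbers of states and actions depend only on $\gamma$.
\end{enumerate}
\end{theorem}

\section{Two Populations with Local Congestion}

The previous results use many populations and a single step. With a longer horizon, two populations suffice, and they need interact only when they occupy the same state. Fix a polynomial $c$ with rational coefficients and $c'>0$ on $(0,1)$. A \emph{$c$-congestion game} has $M=2$ and rewards
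\[
r_t^j(x,\mu_t)=h_t^j(x)-w_t^j(x)\,c\bigl(\mu_t^{3-j}(x)\bigr),\qquad h_t^j(x)\in[-1,1],\quad w_t^j(x)\in[0,1].
\]

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $c$ and a rational $\eps\in(0,1)$. Consider the problem of finding a $\delta$-equilibrium of a $c$-congestion game, where $\X$, $T$ and $\delta$ are part of the input.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $c$ is concave on $[0,1]$, the problem is in $\PPAD$.
\item Otherwise it is $\PPADNP$-complete. This holds already for inverse-polynomial $\delta$, two actions, and games whose nominal game can be solved exactly in polynomial time.
\end{enumerate}
\end{theorem}

Part (b) covers every power cost $c(s)=s^q$ with integer $q\ge2$.

\begin{corollary}\label{cor:oracles}
In the settings of Theorems~\ref{thm:scales}\textup{(d)}, \ref{thm:exact}\textup{(b)} and \ref{thm:dichotomy}\textup{(b)}, no polynomial-time algorithm with an oracle for a $\PPAD$ problem always finds an equilibrium of the stated accuracy, unless $\NP=\coNP$. In the first and third settings, no polynomial-time algorithm with a \textsc{Sat} oracle does so, unless $\PPADNP=\FPNP$.
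\end{corollary}

\begin{proof}
Each of the three problems is $\NP$-hard. Answers to a $\PPAD$ problem always exist and can be guessed and verified, so an algorithm of the first kind would give short certificates of unsatisfiability, as in \cite{MP91}. The second claim follows from completeness.
\end{proof}

\begin{remark}
A \textsc{Sat} oracle computes worst-case flows and risk-averse best responses to any precision in polynomial time (Appendix~\ref{app:upper}). So the second claim also applies to fixed-point iteration and fictitious play, run for polynomially many rounds with these subproblems solved for free. Moreover, an equilibrium with entropy parameter $\beta$ is a $\beta T\log|\U|$-equilibrium of the unregularized game \cite[Appendix~E]{JGT26}. The lower bounds therefore persist under regularization that is small compared with the stated accuracy.
\end{remark}

\section{Conclusion}

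For smooth rewards, the first-order effect of dynamically feasible ambiguity can be handled by a Nash solver. Its second-order effect can raise the complexity of equilibrium computation by a level of the polynomial hierarchy, even for quadratic rewards or two congested populations. Two questions remain open. Theorem~\ref{thm:exact} gives $\NP$-hardness at the sharp constant, and we do not know whether $\PPADNP$-completeness holds all the way up to it. We also do not know the accuracy threshold for two populations with normalized local costs.

\appendix

\section{Technical summary and a roadmap}\label{app:road}

\begin{enumerate}[label=(Res-\alph*),leftmargin=*]
\item \textbf{Tools.} Appendix~\ref{app:upper} proves the upper bounds through a fixed-point lemma. Appendix~\ref{app:circuits} gives a $\PPADNP$-hard problem about cyclic circuits whose gates may ask satisfiability questions.
\item \textbf{Lower bounds.} In Appendices~\ref{app:scales} and~\ref{app:dichotomy}, agents play the nodes of such a circuit and the adversary searches for the witnesses. The difficulty is that the adversary can also falsify the nodes. We prevent this by offering it a better use of its whole total-variation budget. Appendix~\ref{app:exact} is independent of the circuit problem.
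\end{enumerate}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first lemma quantifies an interpolation used in \cite[Appendix~D]{JGT26}.

\begin{lemma}\label{lem:haus}
Let $\mu,\mu'$ be profiles of feasible flows and let $\nu\in\W_j(\mu,\eps)$. There is $\nu'\in\W_j(\mu',\eps)$ with $d(\nu,\nu')\le d(\mu,\mu')$.
\end{lemma}

\begin{proof}
Assume $a=d(\mu,\mu')>0$. Put $\lambda=a/(\eps+a)$ and $\nu'=(1-\lambda)\nu+\lambda\mu'^{-j}$, which is feasible by convexity. Since $d(\nu,\mu'^{-j})\le\eps+a$, we get $d(\nu',\mu'^{-j})\le\eps$ and $d(\nu,\nu')\le a$.
\end{proof}

Without an oracle, the next lemma is essentially the membership theorem for concave games of \cite{PVZ23}.

\begin{lemma}\label{lem:fixed}
Let $Z=\prod_jZ_j\subseteq[0,1]^n$ be a product of nonempty rational polytopes given by inequalities. Let $G_j:Z_j\times Z\to\mathbb R$ be concave in the first argument and $\Lambda$-Lipschitz in each argument, with $\log\Lambda$ polynomially bounded. Suppose that $G_j$ can be evaluated to within $2^{-b}$ in time polynomial in the input size and $b$, using an oracle $A$. Then finding $z\in Z$ with $G_j(y;z)\le G_j(z_j;z)+\delta$ for all $j$ and all $y\in Z_j$ is in $\PPAD^A$.
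\end{lemma}

\begin{proof}
Let $\alpha=\delta/(2n)$, and let $B_j(z)$ maximize $G_j(y;z)-\alpha\|y\|_2^2$ over $Z_j$. The objective at $y$ is below its maximum by at least $\alpha\|y-B_j(z)\|_2^2$. This has two consequences. First, the ellipsoid method \cite[Section~4.3]{GLS88} computes $B_j(z)$ to within $2^{-b}$ in polynomial time with $A$. Second, adding the inequalities for $z$ and $z'$ gives
\[
\|B_j(z)-B_j(z')\|_2^2\le\Lambda\|z-z'\|_2/\alpha .
\]

Let $\Pi$ be the Euclidean projection onto $Z$. The self-map $B\circ\Pi$ of the cube can be evaluated to any precision and has the H\"older modulus above. The standard simplicial reduction to \textsc{End-of-Line} \cite{Pap94}, \cite[Proposition~2.2]{EY10} uses a map only through its values on a fine grid, and sufficiently accurate values serve equally well. Hence finding $x$ with $\|B(\Pi x)-x\|_2\le\delta/(2\Lambda)$ is in $\PPAD^A$. The point $z=\Pi x$ satisfies $\|B(z)-z\|_2\le\delta/(2\Lambda)$, because $\Pi$ is nonexpansive. No $y$ then improves on $z_j$ by more than $\alpha n+\delta/2=\delta$.
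\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $Z_j$ to be the occupation polytope of population $j$, and $G_j=\Phi_j$. As a minimum of linear functions, $\Phi_j$ is concave in the candidate. It is Lipschitz in both arguments by Lemma~\ref{lem:haus}. It remains to evaluate it.

The set $\W_j(\mu,\eps)$ is a linear image of an explicitly given rational polytope. Each point of that polytope is within $2^{-b}$ of one of its rational points of polynomial size: write it as a convex combination of affinely independent vertices and round the weights. Binary search over such points with a \textsc{Sat} oracle evaluates $\Phi_j$, which proves (a). In case (b) the minimization is a convex program, and the ellipsoid method needs no oracle.

For (c), define $\tilde\Phi_j$ with $\tilde r$ in place of $r$. It is concave in the candidate, Lipschitz by Lemma~\ref{lem:haus}, and computed by a linear program. The remainder vanishes at time $0$, so
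\[
-\kappa_1T\eps^2\le\tilde\Phi_j-\Phi_j\le\kappa_2T\eps^2 .
\]
Apply Lemma~\ref{lem:fixed} to $\tilde\Phi_j$ with accuracy $\delta-(\kappa_1+\kappa_2)T\eps^2$.
\end{proof}

Theorems~\ref{thm:exact}(a) and~\ref{thm:dichotomy}(a) are special cases of parts (c) and (b), respectively.

\section{Circuits with satisfiability gates}\label{app:circuits}

A \emph{pure circuit} is a finite set of nodes and gates. Each node is the output of exactly one gate and is not an input of that gate. Cycles are allowed. A \emph{solution} assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.
\begin{itemize}[leftmargin=*]
\item \textsf{NOR}: the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$. The inputs may coincide.
\item \textsf{COPY}: if the input is Boolean, the output equals it.
\item \textsf{PURIFY}: at least one of the two outputs is Boolean. If the input is Boolean, both outputs equal it.
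\item \textsf{ASK}$_D$, for an ordinary Boolean circuit $D(x,w)$: if the inputs form a Boolean string $x$, the output is $1$ when $D(x,\cdot)$ is unsatisfiable and $0$ otherwise.
\end{itemize}
We call the first three gates \emph{basic}. With basic gates only, finding a solution is $\PPAD$-hard \cite[Theorem~2.1]{DFHM22}. To handle \textsf{ASK} gates we use the following construction, which builds on \cite{HPV89}.

\begin{fact}[{\cite[Section~4]{Rub18}}]\label{fact:brouwer}
There are constants $\Lambda,\theta>0$ such that each \textsc{End-of-Line} instance $(S,P)$ on $n$ bits determines a map $F:[0,1]^N\to[0,1]^N$, $N=2n+2$, that is $\Lambda$-Lipschitz in the maximum norm. In polynomial time, using $S$ and $P$ only as subroutines, one can evaluate $F$ at rational points and recover a solution from any rational $x$ with $\|F(x)-x\|_\infty\le\theta$.
\end{fact}

\begin{lemma}\label{lem:circuit}
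Every problem in $\PPADNP$ reduces, in polynomial time and without oracle calls, to finding a solution of a pure circuit.
\end{lemma}

\begin{proof}
We follow the purify, evaluate and sort scheme of \cite[Section~3]{DFHM22}, and also place the decoder inside the circuit.

Given an instance, let $F$ be the map of Fact~\ref{fact:brouwer} for the associated \textsc{End-of-Line} instance, padded so that $n$ is a fixed polynomial in the input size. Fix an integer $J\ge(\Lambda+1)/\theta$. For $z\in\{0,\dots,J\}^N$ put $\lambda_i(z)=1$ if $z_i=0$, or if $z_i<J$ and $F_i(z/J)\ge z_i/J$. Put $\lambda_i(z)=0$ otherwise. Then $F_i(z/J)-z_i/J$ is nonnegative when $\lambda_i(z)=1$ and nonpositive when $\lambda_i(z)=0$. Both $\lambda$ and the map that decodes $z/J$ into a solution of the original instance are computable in $\FPNP$. So they have polynomial-size acyclic circuits of \textsf{NOR} and \textsf{ASK} gates.

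Let $B=NJ$ and $K=(J+1)(B+1)$. Create nodes $a_{i\ell}$ for $i\in[N]$ and $\ell\in[J]$, each the root of a binary tree of \textsf{PURIFY} gates with $K$ leaves. In a solution, each tree has at most one leaf equal to $\bot$, and all its leaves equal the root if the root is Boolean. The $k$th leaves of the $B$ trees form \emph{copy} $k$. A copy is \emph{good} if all its leaves are Boolean, so at most $B$ copies are not good. Attach to each copy a circuit that computes $z$, where $z_i$ counts the ones among its leaves in row $i$, and then computes $\lambda(z)$ and the decoded solution. Good copies compute these correctly.

Close the loop by letting $a_{i\ell}$ be the output of a circuit of AND and OR gates, built from \textsf{NOR}, that tests whether at least $\ell(B+1)$ copies report $\lambda_i=1$. By induction on its gates, such a monotone circuit outputs $1$ if it would do so with every $\bot$ input replaced by $0$. Likewise, it outputs $0$ if it would do so with every $\bot$ replaced by $1$. If $g_i$ good copies report $\lambda_i=1$, then
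\[
a_{i\ell}=1\quad\text{if }\ell(B+1)\le g_i,\qquad a_{i\ell}=0\quad\text{if }\ell(B+1)>g_i+B .
\]
At most one $\ell$ escapes both cases. Hence the points $z$ of any two good copies differ by at most one in each coordinate.

If no good copy had $\lambda_i=1$, all $a_{i\ell}$ would be $0$. Every good copy would then have $z_i=0$ and $\lambda_i=1$, a contradiction. If all good copies had $\lambda_i=1$, then $g_i\ge K-B\ge J(B+1)$. Every good copy would then have $z_i=J$ and $\lambda_i=0$, again a contradiction. Both labels therefore occur in each coordinate. By the Lipschitz bound, every good copy satisfies $\|F(z/J)-z/J\|_\infty\le(\Lambda+1)/J\le\theta$. Its decoder holds a solution of the original instance, which we read off.
\end{proof}

\head{Scores.} Our games will produce a number $p_v\in[0,1]$ for each node. Given $\eta\le1/10$, we round $p_v$ to $0$ if $p_v\le\eta$, to $1$ if $p_v\ge1-\eta$, and to $\bot$ otherwise. Each output $v$ of a basic gate with inputs $u$ or $u,u'$ gets an affine \emph{score} $\sigma_v(p)$:
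\[
\textsf{NOR}:\ \tfrac12-p_u-p_{u'},\qquad \textsf{COPY}:\ p_u-\tfrac12,\qquad \textsf{PURIFY}:\ p_u-\tfrac3{10}\ \text{ and }\ p_u-\tfrac7{10}.
\]
All basic gates are satisfied if, for every such $v$,
\begin{equation}\label{eq:score}
\sigma_v(p)\ge\tfrac15\ \Rightarrow\ p_v\ge1-\eta,\qquad\qquad \sigma_v(p)\le-\tfrac15\ \Rightarrow\ p_v\le\eta .
\end{equation}
For Boolean inputs this is immediate. For \textsf{PURIFY} with an arbitrary input, the first score is at least $1/5$ when $p_u\ge1/2$, and the second is at most $-1/5$ when $p_u\le1/2$.

\section{Proof of Theorem~\ref{thm:scales}}\label{app:scales}

\begin{proof}[Proof of \textup{(a)} and \textup{(b)}]
Write $\Phi_j^\eps$ to show the radius. A normalized quadratic reward changes by at most $2d(\nu,\nu')$ between $\nu$ and $\nu'$. Hence $0\le\Phi_j^0-\Phi_j^\eps\le2\eps$, which gives (a). Its remainder is at most $d(\nu,\mu^{-j})^2$ in absolute value, so Theorem~\ref{thm:upper}(c) applies when $\delta>2\eps^2$.

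For any feasible $\nu$, the flow $\eps\nu+(1-\eps)\mu^{-j}$ lies in $\W_j(\mu,\eps)$ and within $1-\eps$ of $\nu$. Hence $0\le\Phi_j^\eps-\Phi_j^1\le2(1-\eps)$. The concave function $\Phi_j^1$ does not depend on $\mu$. Maximizing it for each $j$ to accuracy $\delta-2(1-\eps)$ is in $\FPNP$, as in Appendix~\ref{app:upper}, and yields a $\delta$-equilibrium. Finally, $\min\{2\eps^2,2(1-\eps)\}\le8\eps^2(1-\eps)$.
\end{proof}

For (d), each \textsf{ASK} gate must have a constant gap although the reward has bounded coefficient norm. We obtain this from the following result.

\begin{fact}[Assignment testers {\cite[Corollary~9.3]{Din07}}]\label{fact:tester}
There are a constant $\gamma_0>0$ and a polynomial-time algorithm that turns a Boolean circuit into a list of constraints of constant arity, on its input bits and on auxiliary bits, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an input has relative Hamming distance $\rho$ from the accepted inputs, with $\rho=1$ if there are none, then every extension violates at least a fraction $\gamma_0\rho$ of the constraints.
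\end{fact}

\begin{lemma}\label{lem:pcp}
There is a constant $\gamma_1>0$ with the following property. From a circuit $D(x,w)$ one can construct in polynomial time a Boolean circuit $E$, a rational $\tau\in[0,1]$, and a multilinear polynomial $P(y,z)$ of degree at most two and coefficient norm at most one, such that for every $x$,
\[
\max_{z\in[0,1]^m}P(E(x),z)\ \begin{cases}\ge\tau+\gamma_1&\text{if $D(x,\cdot)$ is satisfiable,}\\ \le\tau-\gamma_1&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
Let $E$ encode a systematic binary code of constant relative distance, repeated until its length is at least $|w|$. Apply Fact~\ref{fact:tester} to the circuit that accepts $(y,w)$ when $y=E(x')$ for some $x'$ with $D(x',w)=1$. If $D(x,\cdot)$ is unsatisfiable, every $(E(x),w)$ is at constant relative distance from the accepted inputs. So with $y=E(x)$, either all constraints can be satisfied or a constant fraction $\gamma_2$ of them must fail, according to the case.

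For a constraint on bits $b$, introduce one new bit $z_\alpha$ for each satisfying pattern $\alpha$. The Hamming distance $\operatorname{dist}(b,\alpha)$ is affine in $b$, and the maximum of $\sum_\alpha z_\alpha(1-\operatorname{dist}(b,\alpha))$ over the new bits is the indicator of the constraint. Average these polynomials over the constraints, and divide by a constant $C\ge1$ that bounds their coefficient norms. Let $z$ collect all variables other than $y$. By multilinearity, the maximum over the cube is attained at a vertex. Take $\tau=(1-\gamma_2/2)/C$ and $\gamma_1=\gamma_2/(2C)$.
\end{proof}

\begin{proof}[Proof of \textup{(c)} and \textup{(d)}]
Membership in (d) is Theorem~\ref{thm:upper}(a). For hardness, start from a pure circuit. In case (c) it has only basic gates. In front of each \textsf{ASK}$_D$ gate insert \textsf{NOR} gates that compute the encoding $E$ of Lemma~\ref{lem:pcp}, and regard the bits of the encoding as the inputs of the gate. Let $\eta=\min\{1/10,\gamma_1/4\}$.

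\step{1}{Dynamics} The states are $\circ,0,1,s_0,s_1$, and every agent starts at $\circ$. An action is a pair $(b,e)\in\{0,1\}^2$, where $e=1$ means that the agent \emph{exposes} its bit $b$.

Each node is a population. Its agents move to state $b$ with probability $1-\eps$. With the remaining probability $\eps$, they move to $s_b$ if $e=1$ and stay at $\circ$ if $e=0$.

Each variable $z_i$ of each \textsf{ASK} gate is a \emph{witness population}. Its agents move to $s_1$ with probability $\eps$ if $e=1$, and otherwise stay at $\circ$.

For a tuple of time-one distributions $\nu$, put $y_u=\nu^u(s_1)/\eps$ for a node $u$, and $z_i=\nu^i(s_1)/\eps$ for a witness population $i$. On feasible flows these numbers lie in $[0,1]$.

\step{2}{Rewards} Rewards at time $0$ vanish. At time $1$, every population receives $-1$ at $s_0$ and at $s_1$. For a node $v$ put
\[
R_v(y,z)=\begin{cases}\eps\,\sigma_v(y)&\text{for a basic gate,}\\ \eps^2\bigl(\tau-P(y,z)\bigr)&\text{for an \textsf{ASK} gate.}\end{cases}
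\]
For an input $u$ of this gate, let $w_u$ be the sum of the absolute coefficients of the monomials of $\sigma_v$, or of $P$, that contain $y_u$. Then $\sum_uw_u\le2$, and on the unit cube
\begin{equation}\label{eq:Rlip}
|R_v(y,z)-R_v(y',z)|\le\eps\sum_uw_u|y_u-y_u'| .
\end{equation}
Population $v$ additionally receives $R_v(y,z)$ at state $1$, and it receives $-\sum_uw_u\bigl(\nu^u(s_0)+\nu^u(s_1)\bigr)$ at every state.

As polynomials in $\nu$, all rewards have degree at most two and coefficient norm at most $7$. We analyze this game and divide the rewards by $7$ at the end.

In the nominal game, exposing is strictly dominated. Once nobody exposes, $y=z=0$, and each node chooses $b$ according to the sign of $R_v(0,0)$. This gives an exact nominal equilibrium in polynomial time.

\step{3}{The adversary reveals the inputs faithfully} Fix a $\delta$-equilibrium. For a node $u$ let $p_u=\Pr[b=1]$ and $q_u=\Pr[e=1]$. Switching to $e=0$ while keeping $b$ gains exactly $\eps q_u$, so $\eps q_u\le\delta$.

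Let the adversary of $v$ replace the policy of an input $u$ by one with parameters $p_u',q_u'$. The total-variation constraint gives
\[
(1-\eps)|p_u'-p_u|+\eps(q_u'-q_u)\le\eps .
\]
Also $|y_u-p_u'|\le1-q_u'$, since $y_u$ is the probability of the action $(1,1)$. Together these yield
\begin{equation}\label{eq:faithful}
(1-\eps)|y_u-p_u|\le(1-q_u')+\eps q_u .
\end{equation}

A candidate policy of $v$ with parameters $\tilde p,\tilde q$ has payoff
\[
-\eps\tilde q+\min\Bigl[-\eps\sum_uw_uq_u'+(1-\eps)\,\tilde p\,R_v(y,z)\Bigr].
\]
Let $\rho_v$ be the minimum of $R_v(p,z)$ over the cube of witness variables. By \eqref{eq:Rlip} and \eqref{eq:faithful}, the bracket is always at least
\[
-\eps\sum_uw_u+(1-\eps)\tilde p\,\rho_v-\eps^2\sum_uw_uq_u .
\]
The last sum, with its factor $\eps^2$, is at most $2\delta$.

Conversely, the adversary can keep all bits and expose them all. This moves mass at most $\eps$ in each population and gives $q'_u=1$ and $y=p$. It can also choose any $z$ in the cube, because any two flows of a witness population are within $\eps$ of each other. The payoff is therefore
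\[
-\eps\tilde q-\eps\sum_uw_u+(1-\eps)\tilde p\,\rho_v-\mathrm{err},\qquad 0\le\mathrm{err}\le2\delta .
\]

\step{4}{Decoding} Let $b_v=1$ if $\rho_v>0$ and $b_v=0$ otherwise. Comparing the equilibrium policy with the action $(b_v,0)$ gives
\[
(1-\eps)\,|\rho_v|\,|p_v-b_v|\le3\delta .
\]
For a basic gate, $\rho_v=\eps\sigma_v(p)$. So \eqref{eq:score} holds if $\delta\le\eta\,\eps(1-\eps)/15$.

Consider an \textsf{ASK} gate whose original inputs round to a Boolean string $x$. The inserted gates then make its inputs lie within $\eta$ of $E(x)$, and this changes $P$ by at most $2\eta\le\gamma_1/2$. By Lemma~\ref{lem:pcp}, $\rho_v\ge\eps^2\gamma_1/2$ if $D(x,\cdot)$ is unsatisfiable, and $\rho_v\le-\eps^2\gamma_1/2$ otherwise. So the gate is satisfied if also $\delta\le\eta\gamma_1\eps^2(1-\eps)/6$.

Rounding $p$ thus solves the circuit. After the division by $7$, both claims hold with $c_0=\frac\eta7\min\{\frac1{15},\frac{\gamma_1}6\}$.
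\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Only (b) remains. A Label Cover instance over an alphabet $\Sigma$ is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,v)$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$.

\begin{fact}[\cite{ALM98,Raz98}]\label{fact:lc}
For every $s>0$ there are an alphabet $\Sigma$ and a polynomial-time map from Boolean formulas to Label Cover instances over $\Sigma$ with the following property. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a fraction $s$ of them.
\end{fact}

Let $s=\gamma/8$, $k=\lceil4/\gamma\rceil$ and $\eps_0=1/(2|\Sigma|)$. Fix $\eps\le\eps_0$ and put $\delta=(1-\gamma)\eps^2$.

\step{1}{A quadratic form} Given an instance and vectors $z^u\in\mathbb R^\Sigma$ on its left vertices, put
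\[
Q(z)=\E_v\|y^v\|_2^2,\qquad y^v(\sigma')=\E_{e=(u,v)\mid v}\sum_{\sigma:\,\pi_e(\sigma)=\sigma'}z^u(\sigma),
\]
where $e=(u,v)$ is a uniformly random edge. The form $Q$ is positive semidefinite and has nonnegative coefficients. If $\|z^u\|_1\le\rho$ for all $u$, then $\|y^v\|_1\le\rho$ and $Q(z)\le\rho^2$.

For a labeling that satisfies all edges, the indicator vectors of the labels give $Q=1$. Now suppose that the formula is unsatisfiable, that $z\ge0$, and that all $\|z^u\|_1\le\rho$. Give $u$ the label $\sigma$ with probability $z^u(\sigma)/\rho$, using any label with the remaining probability, and give $v$ a label that maximizes $y^v$. In expectation this satisfies a fraction at least $\E_v\|y^v\|_\infty/\rho$ of the edges. Hence
\begin{equation}\label{eq:sound}
Q(z)\le\rho\,\E_v\|y^v\|_\infty\le s\rho^2 .
\end{equation}

\step{2}{The game} Given formulas $\psi_1,\dots,\psi_k$, form disjoint Label Cover instances with forms $Q_1,\dots,Q_k$. Each left vertex $u$ is a population whose initial law is uniform on $\Sigma$. From state $\sigma$, an agent chooses to move to $(\sigma,0)$ or to $(\sigma,1)$, with rewards $0$ and $-1$. Define
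\[
z^u(\sigma)=\tfrac12\bigl(\nu^u(\sigma,1)-\nu^u(\sigma,0)+1/|\Sigma|\bigr),
\]
which equals $\nu^u(\sigma,1)$ on feasible flows.

One further population chooses a state $a\in[k]$ and receives $-Q_a(z)$ there. All other rewards vanish. Any change of $\nu^u$ changes $z^u$ in $\ell^1$ by at most the total-variation distance. The remainder of $-Q_a$ is $Q_a$ evaluated at the change of $z$, so the game has unit curvature.

\step{3}{What an equilibrium reveals} In a $\delta$-equilibrium, the nominal vector $\bar z^u$ satisfies $\|\bar z^u\|_1\le\delta\le\eps^2$, since this norm is the exploitability of $u$. The adversary may choose any $z^u\in[0,1/|\Sigma|]^\Sigma$ with $\|z^u-\bar z^u\|_1\le\eps$. Let $V_a$ be the largest value of $Q_a$ that it can achieve.

If $\psi_a$ is satisfiable, the adversary can add $\eps$ to $\bar z^u$ at the correct label, because $2\eps\le1/|\Sigma|$. So $V_a\ge\eps^2$. If $\psi_a$ is unsatisfiable, \eqref{eq:sound} with $\rho=2\eps$ gives $V_a\le4s\eps^2$.

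The instances use disjoint populations, so a distribution $p$ on $[k]$ earns $-\sum_ap_aV_a$. Let $a^*$ be a least likely state under the equilibrium distribution $p$. If $\psi_{a^*}$ were the only unsatisfiable formula, moving to $a^*$ would gain at least
\[
(1-1/k)(1-4s)\eps^2\ge(1-\gamma/4)(1-\gamma/2)\eps^2>\delta .
\]
So a $\delta$-equilibrium yields an index $a^*$ such that $\psi_{a^*}$ is \emph{not} the only unsatisfiable formula.

\step{4}{Deciding satisfiability} We use the pruning idea of \cite{BKS95,Ogi95}. Given a formula $\varphi$, maintain a list of partial assignments, starting with the empty one. The invariant is that some entry extends to a satisfying assignment whenever $\varphi$ is satisfiable.

For each variable in turn, extend every entry in both ways. While the list has at least $k$ entries, choose $k$ of them, $\alpha_1,\dots,\alpha_k$, and apply Step~3 to the formulas
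\[
\psi_a=\bigvee_{b\ne a}\varphi|_{\alpha_b}.
\]
If $\alpha_a$ is the only extendable entry among these $k$, then $\psi_a$ is the only unsatisfiable formula. Hence $\alpha_{a^*}$ is not the only extendable one, and deleting it preserves the invariant.

This takes at most $k$ calls per variable. At the end, fewer than $k$ complete assignments remain, and we check them directly. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

Only the hardness in (b) remains. Since $c$ is not concave, there is a rational $\rho\in(0,1)$ with $c''(\rho)>0$. For a small rational $m>0$, chosen below, put
\[
g(y)=\frac{c(\rho+my)-c(\rho)}{\Delta},\qquad \Delta=c(\rho+m)-c(\rho),\qquad y\in[0,2].
\]
For all small $m$, the function $g$ is increasing and convex, $g(0)=0$, $g(1)=1$, and $|g(y)-y|\le1/20$ on $[0,1]$. Moreover, $\Delta$ and $\chi=g(2)-2$ are positive and of order $m$. For Boolean $y,y'$ we have
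\begin{equation}\label{eq:product}
g(y+y')+g(1-y)+g(1-y')=2+\chi\,yy' .
\end{equation}
Throughout, $k=3-j$ is the population opposite to $j$.

\step{1}{Cells} Take a pure circuit and assign all its nodes to population $1$. Route each wire that enters a basic gate through a new \textsf{COPY} node of population $2$. Route each wire that enters an \textsf{ASK} gate through two new \textsf{COPY} nodes, first one of population $2$ and then one of population $1$. Call the latter a \emph{port}. A solution of the new circuit restricts to a solution of the old one. Basic gates now read only nodes of the opposite population, and each port feeds a single input of a single \textsf{ASK} gate.

Each node will be a group of agents, called a \emph{node cell}. For each gate \textsf{ASK}$_D$, with $D$ written in NOR gates, population $2$ also gets a \emph{witness cell} for each input and each gate of $D$. The agents of a cell choose a bit. We write $p_v$ for the probability of bit $1$ in a node cell, and $s_i$ for this probability in a witness cell. A \emph{literal} of a cell is this probability or its complement.

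\step{2}{The objective to be implemented} A \emph{slot} $\ell$ of population $j$ has three parts:
\begin{itemize}[leftmargin=*]
\item a weight $\lambda_\ell\ge0$;
\item a \emph{sensor} $S_\ell$, which is the constant $1$ or a literal of a node cell of $j$;
\item a \emph{load} $Y_\ell$, which is a literal, or the sum of literals of two distinct cells, of population $k$.
\end{itemize}
We will implement
\[
\Psi_j(\tilde p;p)=\sum_v\alpha_v\tilde p_v-\max_s\sum_{\ell\text{ of }j}\lambda_\ell\,S_\ell(\tilde p)\,g\bigl(Y_\ell(p,s)\bigr).
\]
Here $\tilde p$ lists candidate probabilities for the node cells of $j$, and $s$ ranges over the cube of witness probabilities. By convexity of $g$, the maximum is attained at a Boolean $s$.

For an output $v$ of a basic gate, write $\sigma_v=a_0-\sum_ua_uy_u$, with literals $y_u$ of the inputs, $a_u\ge0$ and $\sum_ua_u\le2$. Put $\alpha_v=40a_0$, and add slots with sensor $\tilde p_v$, load $y_u$ and weight $40a_u$. Their contribution to $\Psi_j$, together with $\alpha_v\tilde p_v$, is $40\,\tilde p_v\hat\sigma_v$, where $|\hat\sigma_v-\sigma_v(p)|\le1/10$.

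For a gate \textsf{ASK}$_D$ with output $v$, let $\operatorname{Pen}(s)$ be the sum over the gates of $D$ of
\[
yy'-2(y+y')e+3e .
\]
Here $e$ is the bit of the gate, and $y,y'$ are the complements of its input bits. This is Rosenberg's penalty \cite{Ros75}: on Boolean values it is $0$ if $e=yy'$, and at least $1$ otherwise. Put
\[
H(s)=-2\operatorname{Pen}(s)+3\sum_{\text{ports }u}\bigl[\tilde p_us_u+(1-\tilde p_u)(1-s_u)\bigr]+\tilde p_v\,s_{\mathrm{out}},
\]
where $s_u$ is the input of $D$ that corresponds to port $u$, and $s_{\mathrm{out}}$ is the output of $D$.

On the Boolean cube, any quadratic polynomial is a constant plus a nonnegative combination of literals and of products of literals of two distinct variables. By \eqref{eq:product}, slots with constant sensors therefore realize $-2\operatorname{Pen}$ up to an additive constant. Each remaining product in $H$ is one slot. Put $\alpha_v=1/2$. Different gates have disjoint witness cells, so this gate contributes $\tilde p_v/2-\max_sH(s)$ to $\Psi_1$, up to a constant, with $s$ Boolean.

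The total number $L$ of slots does not depend on $m$. Let $n$ be the total number of cells and set $m=\omega/(nL)$. Choose the rational constant $\omega>0$ so small that the properties of $g$ hold and
\[
\omega\le\eps/2,\qquad 2\omega\le(1-\eps)/2,\qquad \rho+2\omega<1 .
\]

\step{3}{Dynamics} The horizon is $T=L+2$, and the actions are $0$ and $1$. Each cell $i$ has states $i$, $(i,0)$ and $(i,1)$, and initial mass $Lm$ at $i$. There are also three \emph{pool} states $\circ,\star_1,\star_2$. The remaining mass of each population, which is at least $1-\omega$, starts at $\circ$ and is called the \emph{bulk}.

\begin{itemize}[leftmargin=*]
\item \emph{From time $0$ to time $1$.} Agents of node cells choose $b$ and move to $(i,b)$. Witness cells wait. Of the bulk of $j$, a fixed fraction of total mass $m$ is sent to $\star_j$. The other agents of the bulk move to $\star_k$ under action $1$ and stay at $\circ$ under action $0$. Call the mass that chooses to move to $\star_k$ the \emph{decoy mass} $q_j$.
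\item \emph{From time $1$ to time $2$.} Agents of witness cells choose $b$ and move to $(i,b)$. Node cells wait. All agents in pool states move to $\circ$.
\item \emph{From time $\ell+1$ to time $\ell+2$, where $\ell\in[L]$ is a slot of $j$.} An agent at $(i,b)$ stays with probability $1-1/(L+1-\ell)$ and otherwise leaves for the pool. Each cell thus emits mass $m$, divided between the bits in the proportions it chose. A leaving agent of $j$ goes to $\star_j$ if its cell and bit match the sensor. A leaving agent of $k$ goes to $\star_j$ if its cell and bit match a literal of the load and it plays action $1$. All other leaving agents go to $\circ$.

Agents already in the pool move at random, independently of their pool state and action. The probabilities are such that mass $\rho$ of population $k$ goes to $\star_j$, mass $m$ of population $j$ goes to $\star_j$ if the sensor is constant, and the rest goes to $\circ$. This is possible because the pool mass is at least $1-\omega$ and does not depend on the policy.
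\end{itemize}
Transitions from unreachable states are arbitrary. At the time of a slot $\ell$ of $j$, population $j$ has mass $mS_\ell$ at $\star_j$. Population $k$ has mass at most $\rho+mY_\ell$ there, with equality if it plays action $1$.

\step{4}{Rewards} Let $h_t^j(\star_k)=-1$ for all $t\ge1$. Let $w_1^j(\star_j)=W$, with $W$ chosen below, and let $w_{\ell+2}^j(\star_j)=\lambda_\ell/(m\Delta)$ for each slot $\ell$ of $j$. When $k$ plays action $1$, this slot costs population $j$
\[
\lambda_\ell S_\ell\,\bigl(g(Y_\ell)+c(\rho)/\Delta\bigr).
\]
At time $2$, the state $(v,1)$ has mass $Lm\,\tilde p_v$. Choose the numbers $h_2^j(v,1)$ so as to supply the terms $\alpha_v\tilde p_v$ and to cancel, up to a constant, the affine terms $\lambda_\ell S_\ell c(\rho)/\Delta$. All other $h$ and $w$ are zero.

Sending mass to $\star_k$ by choice costs population $j$ one unit per unit of mass and has no other effect on its payoff. In the nominal game it is therefore optimal never to do so. The loads are then constants, and dynamic programming gives an exact nominal equilibrium.

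\step{5}{The worst case} Fix a $\delta$-equilibrium with $\delta=\min\{1/20,(1-\eps)/2\}$. By the last observation, both decoy masses are at most $\delta$.

Consider the adversary of $j$. From time $2$ on, the law of the agents who began in the bulk of $k$ does not depend on the policy. The other agents have total mass at most $\omega<\eps$. So the ambiguity constraint is vacuous at all times $t\ge2$. In particular, the adversary may choose the witness probabilities freely. Since $c$ is increasing, it may also be assumed to play action $1$ in every slot.

If it chooses node probabilities $p'$ and decoy mass $q'$ for population $k$, the constraint at time $1$ reads
\[
Lm\,\|p'-p\|_1+|q'-q_k|\le\eps .
\]
The choice $p'=p$, $q'=q_k+\eps$ is feasible, because
\[
q_k+\eps\le(1+\eps)/2\le1-\omega-m .
\]
It inflicts the cost $mW\,c(q_k+\eps)$ at time $1$.

Let $c_1>0$ be a rational lower bound for $c'$ on $[\eps/2,(1+\eps)/2]$. Since $Lm\|p'-p\|_1\le\omega\le\eps/2$, any other choice lowers the cost at time $1$ by at least $Wc_1Lm^2\|p'-p\|_1$. It raises the total cost of the slots by at most $\Lambda\|p'-p\|_1$, where $\Lambda$ is a polynomially bounded upper bound for $\max g'\cdot\sum_\ell\lambda_\ell$. With $W=\Lambda/(c_1Lm^2)$, it is optimal for the adversary to take $p'=p$ and $q'=q_k+\eps$, whatever the candidate policy of $j$.

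The risk-averse payoff of a candidate is therefore a constant, plus $\Psi_j(\tilde p;p)$, minus the mass that the candidate chooses to send to $\star_k$. Consequently, the equilibrium probabilities of the node cells of $j$ maximize $\Psi_j(\cdot;p)$ to within $\delta$.

\step{6}{Decoding} Take $\eta=1/10$. Let $v$ be the output of a basic gate with $\sigma_v(p)\ge1/5$. Raising $\tilde p_v$ increases the term $40\tilde p_v\hat\sigma_v$ at rate at least $4$. If $v$ is a port, it changes $\max_sH$ at rate at most $3$. Hence $1-p_v\le\delta\le\eta$. The case $\sigma_v(p)\le-1/5$ is symmetric, so \eqref{eq:score} holds.

Now let $v$ be the output of a gate \textsf{ASK}$_D$ whose ports are within $1/10$ of a Boolean string $x$, and vary only $\tilde p_v$. Any evaluation of $D$ on $x$ and some $w$ simultaneously maximizes the first two terms of $H$. Every other Boolean $s$ loses at least $2$ in those terms and gains at most $1$ in the last. So $\max_sH$ is a constant plus $\tilde p_v$ if $D(x,\cdot)$ is satisfiable, and it is a constant otherwise. The slope of $\Psi_1$ in $\tilde p_v$ is accordingly $-1/2$ or $1/2$. Hence $p_v$ is within $2\delta\le\eta$ of the correct output.

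Rounding $p$ solves the circuit. All $|h|$ and $w$ are bounded by a polynomial in its size, because $m$, $\Delta$ and $\chi$ are inverse polynomial. Dividing the rewards and $\delta$ by this bound gives a $c$-congestion game with inverse-polynomial accuracy, and Lemma~\ref{lem:circuit} completes the proof. \qed

\end{document}
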